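# Individual Rates of Convergence of the Functional k-Nearest Neighbor Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathbf X$ take values in the unit ball of a Banach space $\mathcal G$, compactly embedded in a separable Banach space $\mathcal F$ with covering radii of order $(\ln i)^{-a}$. For a Lipschitz regression function and a bounded conditional variance, the $k$-nearest neighbor estimate is known to achieve the minimax rate $(\ln n)^{-2a}$. We study how far this rate improves when the distribution of $\mathbf X$ may not change with $n$. For differentiable functions, Sobolev spaces, Besov spaces with finite third index and Hilbert spaces, we give an integral test that identifies all the nonincreasing sequences which one distribution of $\mathbf X$ can impose as a lower bound on every estimate for all large $n$. The risk of the nearest neighbor estimate with $k=\lfloor\sqrt n\rfloor$ always satisfies this test. The gain is a power of $\ln\ln n$, and for $m$ times differentiable functions of $d$ variables the test takes three forms, according to the sign of $d-2m$. We also prove that a separable $\mathcal G$ guarantees such a gain, for all embeddings with logarithmic bounds on the covering radii, if and only if it is superreflexive.

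*Index Terms* — Regression estimation, Nearest neighbor estimate, Individual rates, Compact embedding, Quantization, Superreflexive space.

*AMS Classification*: 62G08, 62G20, 46B07, 41A46.

## 1 Introduction

Let $(\mathcal F,\|.\|_{\mathcal F})$ be a separable Banach space, and suppose that $r(\mathbf x)=\mathbb E[Y|\mathbf X=\mathbf x]$ has to be recovered from $n$ independent copies of an $\mathcal F\times\mathbb R$-valued pair $(\mathbf X,Y)$. The $k_n$-nearest neighbor estimate $r_n(\mathbf x)$ averages the responses of the $k_n$ observations closest to $\mathbf x$, with ties resolved by index. Its risk is $\mathbb E[r_n(\mathbf X)-r(\mathbf X)]^2$.

Kulkarni and Posner [12] related this risk to the covering numbers of the support of $\mathbf X$. Biau, Cérou and Guyader [4] obtained explicit rates by assuming that the support is bounded in a second space $\mathcal G$, compactly embedded in $\mathcal F$. When $r$ is Lipschitz, their bound is $(\ln n)^{-2a}$, where $a$ is typically the difference of smoothness between the two spaces divided by the number of variables. They asked whether it is optimal.

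Meister [15] answered positively in the minimax sense. However, his lower bound on the integrated risk uses a new distribution of $\mathbf X$ for each sample size. In $\mathbb R^d$ this is unnecessary, since the uniform distribution on a cube is least favorable, up to constants, for all $n$ at once (Györfi, Kohler, Krzyżak and Walk [10], Chapter 3). For functional data, lower bounds with a fixed design are available under small ball or product assumptions: see Mas [14], Adcock, Maier and Parhi [1], and Liu [13]. These results do not say how hard a fixed design on a ball of $\mathcal G$ can be. The closest work in that direction is by Grohs, Klotz and Voigtlaender [9], in source coding. They build probability measures on Sobolev and Besov balls that cannot be compressed with a better exponent than the ball itself, and leave aside what happens at the critical exponent.

In this note, we settle the corresponding regression question for the three scales of smoothness spaces considered in [4], and for Hilbert spaces with logarithmic covering radii. Take for instance curves in a ball of $C^1([0,1])$, compared in the supremum norm. The minimax rate is $(\ln n)^{-2}$. Yet a fixed design can force a risk of order

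$$(\ln n)^{-2}(\ln\ln n)^{-1}(\ln\ln\ln n)^{\gamma}$$

for all large $n$ if and only if $\gamma<-1$. On a Hölder ball of noninteger order, in contrast, one design forces the full minimax rate. Unlike the superefficiency studied by Brown, Low and Zhao [6], the gain is uniform in the regression function. It occurs because the successive quantizations of $\mathbf X$ form a bounded martingale in $\mathcal G$, and every range of sample sizes on which the design is hard costs that martingale a large increment.

## 2 Individual rates

### 2.1 The integral test

Let $\mathcal B_{\mathcal G}$ be the closed unit ball of $\mathcal G$; another radius would only change constants. Set $N_j=2^{2^j}$, so that $N_{j+1}=N_j^2$. For $\mathcal A\subset\mathcal F$, let $e_j(\mathcal A)$ be the infimum of the radii for which $N_j$ balls of $\mathcal F$ cover $\mathcal A$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants. We assume throughout that, for some $a>0$,

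$$e_j(\mathcal B_{\mathcal G})\lesssim 2^{-ja}.\tag{2.1}$$

This is assumption $A3$ of [4] with $\phi(t)\propto t^{-2a}$. We call $a$ *exact* if $e_j(\mathcal B_{\mathcal G})\asymp2^{-ja}$.

A *design* is a probability measure $\mu$ on $\mathcal F$ with support in $\mathcal B_{\mathcal G}$. Fix $L>0$ and $\sigma\ge0$. Let $\mathcal P(\mu)$ be the set of distributions of $(\mathbf X,Y)$ such that $\mathbf X\sim\mu$, $r$ is $L$-Lipschitz on $\mathcal F$ and $\mathbb V[Y|\mathbf X]\le\sigma^2$. Put

$$R_n(\mu)=\sup_{\mathcal P(\mu)}\mathbb E[r_n(\mathbf X)-r(\mathbf X)]^2,\qquad k_n=\lfloor\sqrt n\rfloor .$$

**Definition 2.1** *A positive sequence $(v_n)$ is unavoidable if there are a design $\mu$ and $c>0$ with the following property. For every sequence of estimates $\hat r_n$, some distribution in $\mathcal P(\mu)$ satisfies $\mathbb E[\hat r_n(\mathbf X)-r(\mathbf X)]^2\ge cv_n$ for all large $n$.*

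The estimates may know $\mu$. The individual lower rates of Antos, Györfi and Kohler [2] require such an inequality only along a subsequence.

Given $\kappa\ge2$ and $\beta\ge0$, define

$$\ell(t)=\ln(e+1/t),\qquad g(\theta)=\theta^{2/\kappa}\ell(\theta)^\beta,\qquad \Psi(t)=\big(t/\ell(t)^{\beta}\big)^{\kappa/2}.$$

The function $\Psi$ is increasing, $\Psi(2t)\lesssim\Psi(t)$, $\Psi(g(\theta))\asymp\theta$ and $g(\Psi(t))\asymp t$. The function $g$ is within constant factors of an increasing concave function, so Jensen's inequality applies to it up to a constant.

**Definition 2.2** *For a nonnegative sequence $v=(v_n)$, let*

$$T(v)=\sum_{n\ge2}\frac{\Psi\big((\ln n)^{2a}v_n\big)}{n\ln n}.$$

*The embedding has index $(\kappa,\beta)$ if both of the following hold:*

*(U) The sum $T\big((R_n(\mu))_n\big)$ is bounded uniformly over all designs $\mu$.*

*(L) Every positive nonincreasing $v$ with $T(v)<\infty$ is unavoidable.*

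In that case, a positive nonincreasing sequence is unavoidable **if and only if** $T(v)<\infty$.

### 2.2 Upper bounds by quantization

Distances below are taken in $\mathcal F$. Define the quantization errors of $\mu$ by

$$Q_j^2=\inf\big\{\mathbb E\,\mathrm{dist}(\mathbf X,\mathcal C)^2:\ \mathcal C\subset\mathcal F,\ |\mathcal C|\le N_j\big\}.$$

**Proposition 2.1** *Uniformly over designs,*

$$R_n(\mu)\lesssim Q_j^2+1/N_j\qquad\text{for } n\ge N_{j+2}.\tag{2.2}$$

*Moreover, (U) holds if every finitely supported design satisfies $Q_j^2\lesssim2^{-2ja}g(\theta_j)$ for some sequence with $\sum_j\theta_j\lesssim1$, the constants being independent of the design. In that case we also have $R_n(\mu)=o((\ln n)^{-2a})$ for every design.*

**Proof of Proposition 2.1** Inequality (2.3) of [4] bounds the risk by $\sigma^2/k_n+L^2\mathbb ED^2$, where $D$ is the distance from $\mathbf X$ to its nearest neighbor among $p=\lfloor n/k_n\rfloor$ observations.

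Consider the Voronoi partition of a set $\mathcal C$ of at most $N_j$ points. The cell of $\mathbf X$ contains none of the $p$ observations with probability at most $N_j/p$. Otherwise, given the cell, both $\mathbf X$ and the first observation falling in it follow the law $\mu$ conditioned on that cell. Hence

$$\mathbb ED^2\le4\,\mathbb E\,\mathrm{dist}(\mathbf X,\mathcal C)^2+\mathrm{diam}(\mathcal B_{\mathcal G})^2N_j/p .$$

Since $p\ge k_n\ge N_j^2$, this proves (2.2).

Under the additional hypothesis, $\sum_j\Psi(2^{2ja}Q_j^2)\lesssim1$ for finitely supported designs. Moving $\mathbf X$ to a finite $\varepsilon$-net of its support changes each $Q_j$ by at most $\varepsilon$. By Fatou's lemma, the bound therefore holds for all designs. Both conclusions follow from (2.2), because $\ln n\asymp2^j$ and $\sum1/(n\ln n)\asymp1$ on the range $N_j\le n<N_{j+1}$. ■

### 2.3 Lower bounds by labeling

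**Definition 2.3** *Let $J$ be an infinite arithmetic progression of positive integers. Let $w_j,\delta_j>0$ for $j\in J$, with the ratios of consecutive $\delta_j$'s bounded by some $\rho<1$. A design $\mu$ is $(w_j,\delta_j)$-labeled if there are maps $u_j$, from a common set of full measure to $\{0,1,\dots,N_j\}$, such that*

*(i) $\mu(u_j=l)=w_j/N_j$ for $l=1,\dots,N_j$;*

*(ii) $\|\mathbf x-\mathbf x'\|_{\mathcal F}\ge\delta_j$ whenever $u_j(\mathbf x)\ne u_j(\mathbf x')$.*

Most of our designs arise as follows. Let $u\mapsto\mathbf x(u)\in\mathcal B_{\mathcal G}$ be continuous from $\prod_{j\in J}\{1,\dots,N_j\}$ to $\mathcal F$. Suppose that $\|\mathbf x(u)-\mathbf x(u')\|_{\mathcal F}\ge\delta_j$ when $j$ is the first index at which $u$ and $u'$ differ. This map is injective with compact range, so independent uniform labels produce a $(1,\delta_j)$-labeled design.

Put $\eta=\min(a,1/2)$, and call a positive sequence *regular* if its consecutive ratios lie in $[2^{-\eta},2^\eta]$. Every positive summable $(\theta_j)$ is dominated by a regular summable sequence, namely $\sum_i2^{-\eta|i-j|}\theta_i$. The next proof uses random signs at all scales, as in [2].

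**Proposition 2.2** *Suppose that some design is $(w_j,\delta_j)$-labeled, and let $j(n)$ be the least $j\in J$ with $N_j\ge2n$. Then $w_{j(n)}\delta_{j(n)}^2$ is unavoidable. Consequently, (L) holds if, for every regular summable $(\theta_j)$, there is a labeled design with*

$$w_j\delta_j^2\gtrsim2^{-2ja}g(\theta_j).\tag{2.3}$$

**Proof of Proposition 2.2** Take independent uniform signs $\xi_{j,l}$ for $l\ge1$, let $\xi_{j,0}=0$, and set

$$r_\xi(\mathbf x)=A\sum_{j\in J}\delta_j\,\xi_{j,u_j(\mathbf x)},\qquad A=L(1-\rho)/2 .$$

If the labels of $\mathbf x$ and $\mathbf x'$ first differ at $j$, then $|r_\xi(\mathbf x)-r_\xi(\mathbf x')|\le L\delta_j$. Thus $r_\xi$ is $L$-Lipschitz, and it extends to $\mathcal F$ with the same constant. Let $Y$ be $r_\xi(\mathbf X)$ plus any fixed independent centered noise of variance at most $\sigma^2$.

Fix $n$ and $j=j(n)$. At least $N_j/2$ of the cells $\{u_j=l\}$, $l\ge1$, contain no observation. Condition on the sample points, the noise, and all signs except the $\xi_{j,l}$ of these empty cells. This fixes $\hat r_n$. On each empty cell, at least one value of $\xi_{j,l}$ makes the integral of $(\hat r_n-r_\xi)^2$ at least $A^2\delta_j^2w_j/N_j$. By Hoeffding's inequality,

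$$\mathbb P\Big(\int(\hat r_n-r_\xi)^2\,\mathrm d\mu<A^2w_j\delta_j^2/8\Big)\le e^{-N_j/16}.$$

By Markov's inequality, the set of $\xi$ for which the risk is below $A^2w_j\delta_j^2/16$ has probability at most $2e^{-N_j/16}$. At most $N_j$ values of $n$ correspond to a given $j$. The Borel-Cantelli lemma shows that almost every $\xi$ works for all large $n$.

Now let $v$ be nonincreasing with $T(v)<\infty$. Then $\sum_j\Psi(2^{2ja}v_{N_j})<\infty$, so $v_{N_j}\lesssim2^{-2ja}g(\theta_j)$ for a regular summable $\theta$. Take a design satisfying (2.3), and let $b$ be the step of its progression. For large $n$ we have $n\ge N_{j(n)-b-1}$. Monotonicity and regularity give $v_n\lesssim w_{j(n)}\delta_{j(n)}^2$. ■

## 3 General embeddings

We first observe that separability of $\mathcal G$ already rules out a least favorable design.

**Proposition 3.1** *If $\mathcal G$ is separable, then $R_n(\mu)=o((\ln n)^{-2a})$ for every design.*

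**Proof of Proposition 3.1** Given $\varepsilon>0$, the $\mathcal F$-closures of finitely many translates of $\varepsilon\mathcal B_{\mathcal G}$ carry mass at least $1-\varepsilon^2$. Cover each of them, and $\mathcal B_{\mathcal G}$ itself, by $N_j$ balls. For large $j$ this gives $Q_{j+1}^2\le2\varepsilon^2e_j(\mathcal B_{\mathcal G})^2$. Apply (2.2). ■

To quantify the gain, we need a notion from Banach space geometry. A space $\mathcal H$ has *martingale cotype* $q\in[2,\infty)$ if all $\mathcal H$-valued martingales satisfy

$$\sum_j\mathbb E\|M_{j+1}-M_j\|_{\mathcal H}^q\lesssim\sup_j\mathbb E\|M_j\|_{\mathcal H}^q .$$

Hilbert spaces have martingale cotype $2$, and closed subspaces of $L^q$, $2\le q<\infty$, have martingale cotype $q$. A space is superreflexive if and only if it has an equivalent uniformly convex norm. By Pisier's theorem, this holds if and only if it has some finite martingale cotype. These facts are in [18].

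**Proposition 3.2** *Let $\mathcal G$ be continuously embedded in a space $\mathcal H$ of martingale cotype $q$, and set*

$$\mathcal K_\theta=\{\mathbf x\in2\mathcal B_{\mathcal G}:\|\mathbf x\|_{\mathcal H}^q\le\theta\}.$$

*Suppose that, for all large $j$ and uniformly in $0<\theta\le1$,*

$$e_j(\mathcal K_\theta)^2\lesssim2^{-2ja}g(\theta).\tag{3.1}$$

*Then the hypothesis of Proposition 2.1 is satisfied, and so (U) holds. In particular, if $\mathcal G$ has martingale cotype $q$, then (U) holds with $(\kappa,\beta)=(q,0)$.*

**Proof of Proposition 3.2** Let $\mu$ be finitely supported. The numbers $b_j=2^{2ja}Q_j^2$ are uniformly bounded, so only large $j$ matter. Let $\mathcal C_j$ be the union of nearly optimal nets of size $N_j$ for $2\mathcal B_{\mathcal G}$ and for the sets $\mathcal K_{2^{-i}}$, $0\le i\le j$. Then $|\mathcal C_j|\le N_{j+1}$ and

$$\mathrm{dist}(\mathbf x,\mathcal C_j)^2\lesssim2^{-2ja}g\big(\|\mathbf x\|_{\mathcal H}^q+2^{-j}\big),\qquad\mathbf x\in2\mathcal B_{\mathcal G}.\tag{3.2}$$

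Choose sets $\mathcal V_j$ of at most $N_j$ points with $\mathbb E\,\mathrm{dist}(\mathbf X,\mathcal V_j)^2\le Q_j^2+2^{-2ja}g(2^{-j})$. Let $M_j$ be the conditional expectation of $\mathbf X$ given its Voronoi cells for $\mathcal V_0,\dots,\mathcal V_j$. This is a martingale with values in $\mathcal B_{\mathcal G}$, and $M_j$ takes at most $N_0\cdots N_j\le N_{j+1}$ values. The point of $\mathcal V_j$ nearest to $\mathbf X$ is determined by the conditioning, and conditional expectation is a contraction. Therefore

$$\mathbb E\|\mathbf X-M_j\|_{\mathcal F}^2\le4\,\mathbb E\,\mathrm{dist}(\mathbf X,\mathcal V_j)^2 .$$

Fix an integer $m$ with $8\cdot2^{-2ma}\le1/2$, and write

$$\mathbf X=M_j+(M_{j+m+2}-M_j)+(\mathbf X-M_{j+m+2}).$$

We quantize $\mathbf X$ by the sums of a value of $M_j$ and a point of $\mathcal C_j$. There are at most $N_{j+2}$ of them. Applying (3.2) and Jensen's inequality to the middle term, we get

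$$Q_{j+2}^2\le8Q_{j+m+2}^2+C2^{-2ja}g(z_j),\qquad z_j=\mathbb E\|M_{j+m+2}-M_j\|_{\mathcal H}^q+2^{-j}.$$

Thus $b_{j+2}\le\frac12b_{j+m+2}+C'g(z_j)$. Since $(b_j)$ is bounded, iteration yields

$$b_{j+2}\lesssim\sum_{i\ge0}2^{-i}g(z_{j+im})\lesssim g(\theta_{j+2}),\qquad\theta_{j+2}=\sum_{i\ge0}2^{-i}z_{j+im}.$$

Martingale cotype gives $\sum_jz_j\lesssim1$, and so $\sum_j\theta_j\lesssim1$.

For the last assertion, take $\mathcal H=\mathcal G$ and note that $\mathcal K_\theta\subset\theta^{1/q}\mathcal B_{\mathcal G}$. ■

**Proposition 3.3** *If $a$ is exact, then (L) holds with $(\kappa,\beta)=(2,0)$.*

**Proof of Proposition 3.3** The ball $\mathcal B_{\mathcal G}$ contains $N_{j+1}$ points at mutual distances $\gtrsim2^{-ja}$. By (2.1), some $N_j$ of them lie in one $\mathcal F$-ball of radius $\lesssim2^{-ja}$. Subtract one of these points from all of them and divide by $4$. We obtain a set $\mathcal A_j\subset\frac12\mathcal B_{\mathcal G}$ of $N_j$ points, with mutual distances at least $\delta_j=c2^{-ja}$ and $\mathcal F$-norms at most $C2^{-ja}$.

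Fix a nonzero $\mathbf x_0\in\frac12\mathcal B_{\mathcal G}$, and put $\mathcal S_j=\mathbf x_0/j+\mathcal A_j$. For $i>j\ge j_0$, with $j_0$ large,

$$\mathrm{dist}(\mathcal S_i,\mathcal S_j)\ge\frac{\|\mathbf x_0\|_{\mathcal F}}{j(j+1)}-2C2^{-ja}\ge\delta_j .$$

Given a regular summable $\theta$, mix the uniform distributions on the $\mathcal S_j$, $j\ge j_0$, with weights $w_j\propto\theta_j$. The support is $\{0\}\cup\bigcup_j\mathcal S_j$. Let $u_j$ enumerate $\mathcal S_j$ and vanish elsewhere. This design is labeled and satisfies (2.3). ■

**Example 3.1 (Hilbert spaces)** *If $\mathcal G$ is a Hilbert space and $a$ is exact, the embedding has index $(2,0)$, whatever $\mathcal F$ is. A positive nonincreasing sequence is then unavoidable if and only if*

$$\sum_n v_n(\ln n)^{2a-1}/n<\infty.$$

*This covers every reproducing kernel Hilbert space whose covering radii are of order $(\ln i)^{-a}$.*

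We now show that superreflexivity is also necessary for a quantitative gain. We use three classical results; see [18] for the first two and [17] for the third.

* (James [11]) If a space is not superreflexive, then for every $n$ there are $\mathbf x_1,\dots,\mathbf x_n$ in its unit ball and $f_1,\dots,f_n$ in the dual unit ball with $f_l(\mathbf x_i)=\frac12\mathbf 1_{[l\le i]}$.
* (Giesy, Pisier) A space has nontrivial Rademacher type if and only if its dual does. A space without nontrivial type contains, for every $n$, unit vectors $f_1,\dots,f_n$ with $\|\sum t_if_i\|\ge\frac12\sum|t_i|$ for all scalars $t_i$.
* (Maurey) In a space of nontrivial type, there are constants $C,b$ such that the convex hull of any $M$ points of the unit ball is covered by $M^{C\varepsilon^{-b}}$ balls of radius $\varepsilon$, for $0<\varepsilon\le1$.

The next lemma is a known consequence of entropy duality. Its proof is the convex separation argument of Artstein, Milman, Szarek and Tomczak-Jaegermann [3].

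**Lemma 3.1** *Let $\mathcal G$ have nontrivial type. There are $C,b>0$ such that, for every finite nonempty $S\subset\mathcal B_{\mathcal G^*}$ and $0<\varepsilon\le1$, the ball $\mathcal B_{\mathcal G}$ is covered by $(2|S|)^{C\varepsilon^{-b}}$ balls of radius $\varepsilon$ for the seminorm $\|\mathbf x\|_S=\max_{f\in S}|f(\mathbf x)|$.*

**Proof of Lemma 3.1** Choose $\mathbf x_1,\mathbf x_2,\ldots\in\mathcal B_{\mathcal G}$ for as long as possible, each at $\|.\|_S$-distance at least $\varepsilon$ from the convex hull of its predecessors. For $k\ge2$, the Hahn-Banach theorem gives $y_k\in\mathrm{conv}(\pm S)$ with $y_k(\mathbf x_k-\mathbf x_i)\ge\varepsilon$ for all $i<k$.

If $2\le i<k$ and $|y_i(\mathbf x_i)-y_k(\mathbf x_k)|\le\varepsilon/2$, then $(y_i-y_k)(\mathbf x_i)\ge\varepsilon/2$. So the $y_k$ split into $\lceil4/\varepsilon\rceil$ families that are $\varepsilon/2$-separated in $\mathcal G^*$. By Maurey's lemma in $\mathcal G^*$, the sequence stops after at most $(2|S|)^{C\varepsilon^{-b}}$ terms.

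Every point of $\mathcal B_{\mathcal G}$ is then within $\varepsilon$ of the convex hull of the sequence. Cover this hull by Maurey's lemma in $\mathcal G$, and adjust $C$ and $b$. ■

**Theorem 3.1** *For a separable Banach space $\mathcal G$, the following are equivalent.*

*(i) $\mathcal G$ is superreflexive.*

*(ii) There is $\kappa<\infty$ such that (U) holds with $(\kappa,0)$, for every $a>0$ and every embedding of $\mathcal G$ satisfying (2.1).*

*(iii) There is a positive sequence $\varepsilon_n\to0$ such that, for every $a>0$ and every embedding of $\mathcal G$ satisfying (2.1), the sequence $\varepsilon_n(\ln n)^{-2a}$ is not unavoidable.*

**Proof of Theorem 3.1** Pisier's theorem and Proposition 3.2 show that (i) implies (ii). To pass from (ii) to (iii), take $\varepsilon_n=(\ln\ln n)^{-2/\kappa}$.

Assume now that $\mathcal G$ is not superreflexive, and let $\varepsilon_n\to0$. We may suppose that $(\varepsilon_n)$ is nonincreasing. Split the large integers into consecutive finite intervals $J_1,J_2,\dots$ such that $\varepsilon_{N_{j-2}}\le4^{-k}$ for $j\in J_k$.

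By induction on $k$, we choose finite sets $S_j\subset\mathcal B_{\mathcal G^*}$ for $j\in J_k$, and points $\mathbf z_k(u)\in\mathcal B_{\mathcal G}$ indexed by $(u_j)_{j\in J_k}\in\prod_{j\in J_k}\{1,\dots,N_j\}$, with two properties:

* each $\mathbf z_k(u)$ lies in the common kernel $\mathcal G_k$ of the functionals chosen at earlier steps;
* $\|\mathbf z_k(u)-\mathbf z_k(u')\|_{S_j}\ge1/2$ if $u$ and $u'$ first differ at $j$.

The space $\mathcal G_k$ has finite codimension. Hence it is not superreflexive, and it has nontrivial type only if $\mathcal G$ does. Functionals on $\mathcal G_k$ are extended to $\mathcal G$ with the same norm.

*Suppose that $\mathcal G$ has nontrivial type.* Apply James's result in $\mathcal G_k$ with $n=\prod_{j\in J_k}N_j$, and index the points lexicographically by $u$. For each possible prefix $(u_i)_{i\le j}$, put in $S_j$ the functional $f_l$, where $l$ is the first index with that prefix. If the indices $i<i'$ first differ at $j$, the $l$ attached to the prefix of $i'$ satisfies $i<l\le i'$. This gives the separation. Moreover $|S_j|\le N_{j+1}$.

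*Suppose that $\mathcal G$ does not have nontrivial type.* Take $\sum_{j\in J_k}2^j$ unit vectors of $\mathcal G_k^*$ as in the second fact above, and split them into sets $S_j$ of size $2^j$. By the separation theorem, they take any prescribed values $\pm1/4$ at some point of the unit ball of $\mathcal G_k$. Let $u_j$ encode the signs on $S_j$.

Add to each $S_j$ one term of a sequence in $\mathcal B_{\mathcal G^*}$ that separates points, and call the result $S_j'$. The logarithm of the $\varepsilon$-covering number of $\mathcal B_{\mathcal G}$ for $\|.\|_{S_j'}$ is $\lesssim2^j\varepsilon^{-b}$ for some $b>0$. This follows from Lemma 3.1 in the first case, and from a grid in $[-1,1]^{2^j+1}$ in the second.

Fix $0<a<1/b$, and let $\mathcal F$ be the completion of $\mathcal G$ for the norm $\sup_j2^{-ja}\|\mathbf x\|_{S_j'}$. Intersecting the coverings shows that the logarithm of the $2\varepsilon$-covering number of $\mathcal B_{\mathcal G}$ in $\mathcal F$ is

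$$\lesssim\sum_{j:\,2^{ja}\varepsilon\le1}2^j(2^{ja}\varepsilon)^{-b}\lesssim\varepsilon^{-1/a}.$$

Thus (2.1) holds.

Finally, set $\mathbf x(u)=\sum_k2^{-k}\mathbf z_k(u)$. If $u$ and $u'$ first differ at $j\in J_k$, the terms before the $k$-th agree, and the later ones are annihilated by $S_j$. So $\|\mathbf x(u)-\mathbf x(u')\|_{\mathcal F}\ge\delta_j=2^{-k-1-ja}$. For large $n$ we have $n\ge N_{j(n)-2}$, whence $\delta_{j(n)}^2\gtrsim\varepsilon_n(\ln n)^{-2a}$. By Proposition 2.2, (iii) fails. ■

## 4 Classical function spaces

Let $\mathcal X\subset\mathbb R^d$ be a compact domain with smooth boundary. We turn to the three scales of [4], for which the martingale cotype of $\mathcal G$ need not give the right index.

**Example 4.1 (Sobolev spaces)** *Let $\mathcal G=W^{s_1,p}(\mathcal X)$ and $\mathcal F=W^{s_2,p}(\mathcal X)$, with integers $s_1>s_2\ge0$ and $1\le p\le\infty$. For $p=\infty$, replace $\mathcal F$ by its separable subspace $C^{s_2}(\mathcal X)$. Set*

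$$a=\frac{s_1-s_2}{d},\qquad\frac1\tau=a+\frac1p .$$

**Example 4.2 (Differentiable functions)** *Let $\mathcal G=\mathcal D^m(\mathcal X)$, $m\ge1$, be the space of $m$ times differentiable functions with bounded derivatives, and let $\mathcal F=C(\mathcal X)$. We treat it as the case $(s_1,s_2,p)=(m,0,\infty)$, so that $a=m/d$ and $\tau=d/m$. The proofs below apply to both spaces, since $C^m\subset\mathcal D^m\subset W^{m,\infty}$.*

**Example 4.3 (Besov spaces)** *Let $\mathcal G=B^s_{pq}(\mathcal X)$ and $\mathcal F=C(\mathcal X)$, with $1\le p,q\le\infty$ and $s>d/p$. Set $a=s/d$.*

We use the following theorem of Edmunds and Triebel [8, Section 3.3]. For $0<\nu,p,q,q'\le\infty$ and $s-s'>d(1/\nu-1/p)_+$, the unit ball of $B^s_{\nu q}(\mathcal X)$, viewed in $B^{s'}_{pq'}(\mathcal X)$, satisfies

$$e_j\asymp2^{-j(s-s')/d}.\tag{4.1}$$

Sobolev spaces and spaces of continuous or differentiable functions lie between the corresponding Besov spaces with third indices $1$ and $\infty$. Hence $a$ is exact in all three examples. The embedding and interpolation results used below are in Triebel [20].

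**Lemma 4.1** *Suppose that $\mathcal G\subset B^s_{\nu q}(\mathcal X)$ and $B^{s'}_{p1}(\mathcal X)\subset\mathcal F$ continuously, where $q<\infty$ and $a=(s-s')/d>(1/\nu-1/p)_+$. Then the hypothesis of Proposition 2.1 holds with $(\kappa,\beta)=(\max(2,q),0)$.*

**Proof of Lemma 4.1** For a small $\gamma>0$, the unit balls of $\mathcal G_\pm=B^{s\pm\gamma d}_{\nu q}$ satisfy $e_j\lesssim2^{-j(a\pm\gamma)}$ in $\mathcal F$. The interpolation identity $(\mathcal G_-,\mathcal G_+)_{1/2,q}=B^s_{\nu q}$ provides, for each $\mathbf x\in\mathcal B_{\mathcal G}$ and each $j$, a decomposition

$$\mathbf x=\mathbf x_-+\mathbf x_+,\qquad\|\mathbf x_\pm\|_{\mathcal G_\pm}\le2^{\pm j\gamma}c_j(\mathbf x),\qquad\text{where }\sum_jc_j(\mathbf x)^q\lesssim1 .$$

So the set $\{c_j\le t\}$ satisfies $e_{j+1}\lesssim t2^{-ja}$. Take the union of the corresponding nets for $t=C2^{-i}$, $0\le i\le j$. For a finitely supported design we obtain

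$$Q_{j+2}^2\lesssim2^{-2ja}\big(\mathbb Ec_j(\mathbf X)^2+4^{-j}\big)\lesssim2^{-2ja}\big(\mathbb Ec_j(\mathbf X)^\kappa+2^{-j}\big)^{2/\kappa}.$$

Since $\kappa\ge q$, the terms in the last parentheses have a bounded sum. ■

**Lemma 4.2** *In Example 4.3, (L) holds with $(q,0)$ if $2\le q<\infty$. If $q=\infty$, then $(\ln n)^{-2a}$ is unavoidable.*

**Proof of Lemma 4.2** Let $c_j=\theta_j^{1/q}$ with $\theta$ regular and summable, or $c_j=1$ if $q=\infty$. Choose $2^j$ disjoint cubes of side $\asymp2^{-j/d}$ in $\mathcal X$. On each, put a rescaled copy of a fixed smooth bump, with height $\delta_j=c_j2^{-ja}$ and a sign encoded by $u_j$. Call the sum $\mathbf x_j$, and let $\mathbf x(u)=\sum_{j\in J}\mathbf x_j$.

Take the step of $J$ so large that $\sum_{i\in J,\,i>j}\delta_i\le\delta_j/2$. Labels that first differ at $j$ then give functions at distance at least $\delta_j$.

For an integer $k>s$, the uniform modulus of smoothness of order $k$ satisfies

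$$2^{is/d}\omega_k(\mathbf x(u),2^{-i/d})\lesssim\sum_jc_j\min\big(2^{(i-j)s/d},2^{(j-i)(k-s)/d}\big).$$

By Young's inequality, this sequence is bounded in $\ell_q$. Hence $\mathbf x(u)$ is bounded in $B^s_{\infty q}\subset B^s_{pq}$, uniformly in $u$. Multiply it by a constant and apply Proposition 2.2. ■

It remains to handle Examples 4.1 and 4.2 with $\tau\ge2$. We call the case $\tau=2$, $p=\infty$ *critical*. In the next two lemmas,

$$g(\theta)=\theta\,\ell(\theta)^2\ \text{ in the critical case},\qquad g(\theta)=\theta^{2/\tau}\ell(\theta)^{2a}\ \text{ otherwise}.$$

The first lemma uses an inequality of Temlyakov [19]. Its critical case relies on adaptive trees, an idea of Birman and Solomjak [5] developed for coding by Cohen, Dahmen, Daubechies and DeVore [7].

**Lemma 4.3** *Let $\tau\ge2$. Then (3.1) holds with $\mathcal H=W^{s_1,q}(\mathcal X)$, where $q=\tau$ if $p<\infty$ and $q=2$ if $p=\infty$.*

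**Proof of Lemma 4.3** Write $K=\ell(\theta)$. It suffices to cover $\mathcal K_\theta$, for each $k\ge1$, by $e^{O(k)}$ balls of radius $\lesssim k^{-a}\sqrt{g(\theta)}$.

Stein's extension operator followed by a cutoff is bounded on all the spaces $W^{s_1,\nu}$. So we may work with functions supported in a fixed cube. Expand them as $\mathbf x=\sum z_\lambda\varphi_\lambda$ in sufficiently smooth compactly supported wavelets. Level $l$ has $\lesssim2^{ld}$ terms, each supported in a fixed dilate of a dyadic cube $I_\lambda$ of side $2^{-l}$. We normalize them as $\varphi_\lambda=2^{l(d/p-s_2)}\varphi(2^l\cdot-\,i)$. The embedding $W^{s_1,\nu}\subset B^{s_1}_{\nu\nu}$, valid for $2\le\nu\le\infty$, reads

$$\big\|\big(2^{ld(1/\tau-1/\nu)}z_\lambda\big)_\lambda\big\|_{\ell_\nu}\lesssim\|\mathbf x\|_{W^{s_1,\nu}}.\tag{4.2}$$

The $\mathcal F$-norm of a single level is at most a constant times the $\ell_p$-norm of its coefficients. By (4.2) with $\nu=p$, deleting the levels with $2^{ld}>M$ causes an error $\lesssim M^{-a}$.

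We always round toward zero. Rounding coefficients to multiples of $t$ and dividing by $t$ gives an integer vector of $\ell_1$-norm at most $\sum|z_\lambda/t|^q$. The logarithm of the number of vectors in $\mathbb Z^M$ with $\ell_1$-norm at most $N$ is $\lesssim N\ln(e+M/N)$.

*Case $p<\infty$.* Here $\sum|z_\lambda|^\tau\lesssim\theta$. Take $M=k\theta^{-1/(a\tau)}$ and $N=k/K$, and round the retained coefficients with step $t=(\theta/N)^{1/\tau}$. There are $e^{O(NK)}=e^{O(k)}$ outcomes, and the deletion error is $\lesssim k^{-a}\theta^{1/\tau}$.

For a finite set $\Lambda$ of indices,

$$\Big\|\sum_{\lambda\in\Lambda}y_\lambda\varphi_\lambda\Big\|_{\mathcal F}\lesssim|\Lambda|^{1/p}\max_\Lambda|y_\lambda| .$$

Indeed, the sum $\sum_\Lambda2^{ld/p}\mathbf 1_{\mathrm{supp}\,\varphi_\lambda}$ is pointwise comparable to its largest term, so its $p$-th power has integral $\lesssim|\Lambda|$. At most $CN2^{i\tau}$ rounding residuals have size in $(2^{-i-1}t,2^{-i}t]$. As $\tau<p$, the rounding error is

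$$\lesssim\sum_{i\ge0}2^{-i}t(N2^{i\tau})^{1/p}\lesssim tN^{1/p}=k^{-a}\theta^{1/\tau}K^a .$$

*Case $p=\infty$, $\tau>2$.* Here $a<1/2$, and the squared coefficients of level $l$ sum to $\lesssim\theta2^{ld(1-2a)}$. Take $M=k/(\theta K)$ and fix $0<\gamma<1/2-a$. At a level with $2^{ld}=yM$, $y\le1$, round with step $M^{-a}y^\gamma$.

The resulting integer vector has dimension $\lesssim yM$ and $\ell_1$-norm $\lesssim\theta My^{1-2a-2\gamma}$. The logarithm of the number of outcomes at this level is therefore $\lesssim ky^{1-2a-2\gamma}$. Both this quantity and the step are geometric in $l$. Summing over levels gives $e^{O(k)}$ outcomes and a total error $\lesssim M^{-a}=k^{-a}(\theta K)^a$.

*Critical case.* Here $a=1/2$ and $\sum z_\lambda^2\lesssim\theta$. Take $M=k/\theta$. The part of $\mathbf x$ on the levels with $2^{ld}\le k$ has norm $\lesssim k\sqrt\theta$ in $B^{s_1+d}_{22}$. By (4.1), it can be approximated within $C\sqrt{\theta/k}$ using $e^{O(k)}$ points. There remain $\lesssim K$ levels, those with $k<2^{ld}\le M$, and we now consider only these.

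Let $AI$ denote the concentric dilate of a cube $I$ by a large constant $A$. Call a dyadic cube $I$ *heavy* if

$$\sum_{\lambda:\ |I_\lambda|\le|I|,\ I_\lambda\subset AI}z_\lambda^2>\theta K/k .$$

Each level has $\lesssim k/K$ heavy cubes, so there are $\lesssim k$ in all. Except at the top level, the parent of a heavy cube is heavy. The heavy cubes can thus be described by one bit for each top-level cube and one bit for each child of a heavy cube, that is, by $O(k)$ bits.

Round the coefficients of heavy cubes with step $\sqrt{\theta/k}$. This gives $e^{O(k)}$ outcomes and an error $\lesssim K\sqrt{\theta/k}$. Delete the other coefficients.

At a given point, consider the deleted wavelets whose supports contain it, and let $I$ be the cube of a coarsest one. There are $\lesssim K$ such wavelets, and all their cubes lie in $AI$ if $A$ is large enough. Since $I$ is not heavy, the Cauchy-Schwarz inequality bounds their contribution to each derivative of order at most $s_2$ by $C\sqrt K\sqrt{\theta K/k}=CK\sqrt{\theta/k}$. ■

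The logarithmic factors in Lemma 4.3 are attained by designs that store their information in the positions of sparse bumps.

**Lemma 4.4** *Let $\tau\ge2$. For every regular summable $\theta$, there is a labeled design satisfying (2.3) and supported by a bounded subset of $C^{s_1}(\mathcal X)$.*

**Proof of Lemma 4.4** Choose a regular summable $(t_j)$ with $t_j/\theta_j\to\infty$, so that $\alpha_j=\sqrt{g(\theta_j)/g(t_j)}\to0$. Put $K_j=\ell(t_j)$ and $m_j=\lceil2^{j+2}/K_j\rceil$. Regularity gives $K_j\lesssim j$, hence $m_j\asymp2^j/K_j$. All indices below are large. We write $D\mathbf x$ for the vector of all derivatives of $\mathbf x$ of order at most $s_1$.

*Step 1: the bumps.* Fix a smooth $\psi$, compactly supported in $(-1/2,1/2)^d$, with a nonzero derivative of order $s_2$ at the origin. We define functions $\psi_j$, supported in cubes of side $h_j\to0$, such that

(a) $H_j:=m_j^{1/p}\|\psi_j\|_{\mathcal F}\asymp2^{-ja}\sqrt{g(\theta_j)}$;

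(b) $h_j^{-d}\gtrsim m_jt_j^{-1/2}$;

(c) $m_j\int|D\psi_j|^2\lesssim t_j$;

(d) $\|\psi_j\|_{C^{s_1}}\to0$ and $\omega_j:=\sum_{i<j}\min\big(\|\psi_i\|_{C^{s_1}},\,h_j\|\psi_i\|_{C^{s_1+1}}\big)\to0$.

Outside the critical case, take $h_j^d=t_j/m_j$ and $\psi_j=\alpha_jh_j^{s_1}\psi(\cdot/h_j)$. Then $H_j\asymp\alpha_j(t_j/m_j)^at_j^{1/p}$, which is (a). Properties (b) and (c) are immediate. Property (d) holds because $\omega_j\lesssim\sum_{i<j}\alpha_ih_j/h_i$ and $h_j$ decays geometrically.

In the critical case, we use a logarithmic peak of the kind introduced by Moser [16]. Take $h_j^d=t_j^{1/2}2^{-j}$, $n_j=\lfloor\log_2(1/t_j)/(4d)\rfloor\asymp K_j$, and

$$\psi_j=\alpha_j\sqrt{t_j2^{-j}}\ \sum_{l=0}^{n_j}(2^{-l}h_j)^{s_2}\,\psi(2^l\cdot/h_j).$$

The derivatives of order $s_2$ of the summands coincide at the origin. Hence $\|\psi_j\|_{\mathcal F}\asymp\alpha_jK_j\sqrt{t_j2^{-j}}$, which is (a). Property (b) is clear.

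Since $s_1-s_2=d/2$, the derivatives of the $l$-th summand up to order $s_1$ are $\lesssim(2^{-l}h_j)^{-d/2}$ on a cube of side $2^{-l}h_j$, and zero elsewhere. At each point these bounds sum to at most a constant times the largest. Thus $\int|D\psi_j|^2\lesssim K_jt_j2^{-j}$, which is (c).

The smallest side $h_j'=2^{-n_j}h_j$ satisfies $(h_j')^d\asymp t_j^{3/4}2^{-j}$. It follows that $\|\psi_j\|_{C^{s_1}}\lesssim t_j^{1/8}$ and $\|\psi_j\|_{C^{s_1+1}}\lesssim t_j^{1/8}/h_j'$. Using $\min(1,y)\le y^{1/6}$, we obtain (d):

$$\omega_j\lesssim\sum_{i<j}t_i^{1/8}\big(2^{i-j}t_j^{1/2}t_i^{-3/4}\big)^{1/(6d)}\lesssim t_j^{1/(12d)}\to0 .$$

*Step 2: the scales.* Fix a cube in $\mathcal X$, of volume $V$. At scale $j$, take a grid of cubes of side $h_j$ filling at least half of it. Choose a progression $J$ whose step is so large that $\sum_{i\in J,\,i>j}H_i\le H_j/8$.

We shall define $\mathbf x_j$, $j\in J$, as plus or minus a sum of $m_j$ translates of $\psi_j$ placed in distinct grid cubes. Whatever the choices, the sum over $i<j$ of the oscillations of $D\mathbf x_i$ on a cube of side $h_j$ is $\lesssim\omega_j$. By (c) and (d), we may start $J$ late enough and split it into consecutive finite blocks $J_1,J_2,\dots$ with the following properties. For $j\in J_k$, both this sum of oscillations and $\sup|D\psi_j|$ are at most $2^{-k}$. In addition,

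$$\sum_{j\in J_k}m_j\int|D\psi_j|^2\le4^{-k}V/4.\tag{4.3}$$

*Step 3: placing the bumps.* Let $j\in J_k$, suppose that the earlier terms are defined, and put $\mathbf y=\sum_{i\in J_k,\,i<j}\mathbf x_i$. Once its positions are fixed, we choose the sign of $\mathbf x_j$ so that $\int\langle D\mathbf y,D\mathbf x_j\rangle\le0$. By induction and (4.3), $\int|D\mathbf y|^2\le4^{-k}V/4$.

Call a grid cube *free* if $|D\mathbf y|\le2^{1-k}$ on it. On any other grid cube, $|D\mathbf y|\ge2^{-k}$ everywhere, so those cubes have total volume at most $V/4$. The free cubes therefore have total volume at least $V/4$. By (b), we can form $m_j$ disjoint groups of $B\gtrsim t_j^{-1/2}$ free cubes each.

A word of $\{1,\dots,B\}^{m_j}$ selects one cube in each group. A Hamming ball of radius $m_j/2$ contains at most $2^{m_j}B^{m_j/2}$ words. The Gilbert-Varshamov greedy choice thus gives at least

$$(\sqrt B/2)^{m_j}\ge e^{m_jK_j/5}\ge N_j$$

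words at mutual Hamming distances at least $m_j/2$. Let $u_j$ select one of $N_j$ such words, and place the bumps of $\mathbf x_j$ accordingly.

*Step 4: conclusion.* Bumps are added only on free cubes, so every partial sum within $J_k$ satisfies $\sup|D\mathbf y|\le3\cdot2^{-k}$. Hence $\mathbf x(u)=\sum_{j\in J}\mathbf x_j$ converges and is bounded in $C^{s_1}$, uniformly in $u$.

If $u$ and $u'$ first differ at $j$, they have the same earlier terms and the same groups at scale $j$. At least $m_j/2$ cubes carry a bump of $\mathbf x_j$ and none of $\mathbf x_j'$. Since $\|\mathbf x_i\|_{\mathcal F}=H_i$,

$$\|\mathbf x(u)-\mathbf x(u')\|_{\mathcal F}\ge H_j/2-2\sum_{i\in J,\,i>j}H_i\ge H_j/4 .$$

After multiplication by a constant, we have a $(1,cH_j)$-labeled design, and (a) gives (2.3). ■

We can now state the main result.

**Theorem 4.1** *The classical embeddings have the following indices.*

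| Embedding | Range | $(\kappa,\beta)$ |
|---|---|---|
| $\mathcal D^m\hookrightarrow C$ | $d<2m$ | $(2,0)$ |
| | $d=2m$ | $(2,2)$ |
| | $d>2m$ | $(d/m,\ 2m/d)$ |
| $W^{s_1,p}\hookrightarrow W^{s_2,p}$ | $\tau<2$ | $(2,0)$ |
| | $\tau=2$, $p=\infty$ | $(2,2)$ |
| | all other cases | $(\tau,2a)$ |
| $B^s_{pq}\hookrightarrow C$, $s>d/p$ | $q<\infty$ | $(\max(2,q),0)$ |

*In each case, every design satisfies $R_n(\mu)=o((\ln n)^{-2a})$, and a positive nonincreasing sequence $(v_n)$ is unavoidable if and only if*

$$\sum_{n\ge2}\frac1{n\ln n}\left(\frac{y_n}{\ln^\beta(e+1/y_n)}\right)^{\kappa/2}<\infty,\qquad y_n=(\ln n)^{2a}v_n .$$

*For $B^s_{p\infty}\hookrightarrow C$, $s>d/p$, the sequence $(\ln n)^{-2s/d}$ is itself unavoidable.*

**Proof of Theorem 4.1** For Besov spaces, the upper bound is Lemma 4.1, with $B^0_{\infty1}\subset C$. The lower bounds are Proposition 3.3 for $q\le2$ and Lemma 4.2 for $q\ge2$.

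In Examples 4.1 and 4.2 with $\tau\ge2$, combine Lemma 4.3 with Proposition 3.2, and Lemma 4.4 with Proposition 2.2.

Suppose finally that $\tau<2$. Proposition 3.3 gives (L). By Lemma 4.1, it remains to find $\nu>\tau$ with $W^{s_1,p}\subset B^{s_1}_{\nu2}$. For $p>1$, take $\nu=\min(p,2)$. For $p=1$, take any $\nu\in(\tau,1)$. Indeed, by the weak type $(1,1)$ maximal inequality, integrable functions supported in a fixed compact set embed in the local Hardy space $h_\nu=F^0_{\nu2}$. Applying this to the derivatives of an extension gives $W^{s_1,1}\subset F^{s_1}_{\nu2}\subset B^{s_1}_{\nu2}$.

All the upper bounds were obtained through Proposition 2.1, which also gives the $o(\cdot)$ statement. ■

To illustrate the theorem, consider

$$v_n=(\ln n)^{-2a}(\ln\ln n)^{-2/\kappa}(\ln\ln\ln n)^\gamma$$

for large $n$. This sequence is unavoidable exactly when $\gamma<\beta-2/\kappa$. For once differentiable inputs in the supremum norm, we get:

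* curves ($d=1$): $(\ln n)^{-2}(\ln\ln n)^{-1}(\ln\ln\ln n)^\gamma$ is unavoidable if and only if $\gamma<-1$;
* images ($d=2$): $(\ln n\,\ln\ln n)^{-1}(\ln\ln\ln n)^\gamma$ is unavoidable if and only if $\gamma<1$;
* volumes ($d=3$): $(\ln n\,\ln\ln n)^{-2/3}(\ln\ln\ln n)^\gamma$ is unavoidable if and only if $\gamma<0$.

The choice $k_n\propto(\ln n)^{2a}$ made in [4] misses this gain, since its variance term alone has order $(\ln n)^{-2a}$ when the conditional variance is a positive constant. The choice $k_n=\lfloor\sqrt n\rfloor$ obtains it with no knowledge of $\mathcal G$.

The series in (U) cannot be replaced by a faster rate valid for every design and all large $n$. To see this, let $a$ be exact and let $0<\varepsilon_n\to0$. Choose $n_1<n_2<\cdots$ with $\sum_k\varepsilon_{n_k}<\infty$. By Proposition 3.3, the sequence $v_n=\sup\{\varepsilon_{n_k}(\ln n_k)^{-2a}:n_k\ge n\}$ is unavoidable, and it is at least $\varepsilon_n(\ln n)^{-2a}$ infinitely often.

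Two questions remain open. Our exact tests require covering radii of logarithmic order, so they do not cover the Gaussian kernel. And we do not know whether the best exponent in Theorem 3.1 (ii) is always the best martingale cotype of $\mathcal G$.
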